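# Scale-free optimization under sparse integer constraints: existence and optimal complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is scale-free if it updates an optimal solution after a local perturbation at a cost that does not depend on the size of the problem. Known guarantees for general constraints require a spectral gap. We remove this requirement for all separable convex problems whose constraint matrix is sparse and integral. First, we prove that correlations decay on average over the variables, at a rate that is uniform over all networks and all costs. Second, for costs with condition number $Q$, we give a scale-free algorithm that handles perturbations of any magnitude with average squared relative error $\varepsilon$. Its running time is a tower of exponentials of height $O(\sqrt Q\log(Q/\varepsilon))$. Third, we prove that for small $\varepsilon$ this height is optimal up to a constant factor, among all algorithms.

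## 1. Introduction

Rebeschini and Tatikonda (2016) proposed to measure correlation in the problem $\min\{f(x):Ax=b\}$ by the sensitivity of the optimal point to $b$. They showed that correlations decay for min-cost flows on expanders, and used this to design a local reoptimization algorithm. Their stated aim was a general theory, including the trade-off between the accuracy and the complexity of local algorithms. Later extensions to general constraints assume that $A$ is uniformly well conditioned, which fails already for flows on a long cycle. We assume only that $f$ is separable and that the columns of $A$ are integer vectors of $\ell_1$-norm at most $k$. We make three contributions.

**1) Decay of correlation without conditioning.** In Section 2 we show that the squared correlation between a variable and all the variables at distance more than $r$ is $O(\log k/\log r)$ on average. The bound involves neither the singular values of $A$ nor the curvatures of the costs, which may range over arbitrarily many orders of magnitude. The proof rests on an inequality for weighted projections of integer matrices, presented on its own in Appendix A.

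**2) Scale-free algorithms for finite perturbations.** In Section 3 we localize accelerated gradient descent. For every condition number $Q$, the resulting algorithm updates the solution in time independent of the dimension. The locations at which it may be inaccurate form a small set that does not depend on $b$ or on the magnitude of the perturbation. We also treat self-concordant costs, such as logarithmic barriers. Proofs are in Appendix B.

**3) The optimal trade-off.** In Section 4 we prove a matching lower bound. For fixed $k\ge4$, $Q\ge2$ and small $\varepsilon$, the complexity of scale-free optimization is
$$
\operatorname{tow}\big(\Theta(\sqrt Q\,\log(1/\varepsilon))\big),
$$
where $\operatorname{tow}(L)$ is a tower of $L$ twos. The height is the iteration count of the best global first-order method, so locality costs one exponential per iteration, up to constants. The proof is in Appendix C.

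**Remark 1 (Connection with previous work).** Exponential decay for well-conditioned sparse matrices goes back to Demko et al. (1984). Versions for constrained optimization are due to Rebeschini and Tatikonda (2016, 2019), Brown et al. (2021), and Shin et al. (2022). Averaged statements without a spectral gap are known for graph Laplacians: see Lyons (2005) for the spectrum, and Schild et al. (2018) and Gurel-Gurevich et al. (2026) for the $\ell_1$-norm of electrical flows.

The closest antecedent of our method is the observation of Lück (1994) that a sparse integer matrix has few small nonzero singular values. Elek (2010) used it to estimate Betti numbers in constant time. It yields Theorem 3 when all curvatures are equal, but general curvatures destroy integrality. Grouping variables by the scale of their weights is familiar from Vavasis and Ye (1996), and our lower bound embeds the worst-case chain of Nesterov (2004). To our knowledge, the uniformity in the weights, the algorithms and the tower are new.

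**Remark 2 (Notation).** We write $M^+$ for the Moore–Penrose pseudoinverse, $M_{S,S}$ for a principal submatrix, $A_j$ for the $j$-th column of $A$, and $e_j$ for a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a positive vector $\alpha$, let $\|x\|_\alpha^2:=\sum_j\alpha_jx_j^2$. We set $\operatorname{tow}(0):=1$, $\operatorname{tow}(L+1):=2^{\operatorname{tow}(L)}$, and $\log^*x:=\min\{L:\operatorname{tow}(L)\ge x\}$. Running times count arithmetic operations, square roots and queries. The nonzero entries of a row or column of $A$ are queried one at a time.

## 2. Sparse constraints: decay of correlation without conditioning

Let $\mathcal V$ be a set of $n$ variables and $\mathcal F$ a finite set of constraints. For an integer $k\ge2$, call $A\in\mathbb Z^{\mathcal F\times\mathcal V}$ *$k$-sparse* if $\|A_j\|_1\le k$ for every $j$. Rows may be arbitrarily long and linearly dependent. We study
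$$
x^\star(b):=\arg\min\Big\{\sum_{j\in\mathcal V}f_j(x_j):Ax=b\Big\}.
$$
Min-cost flow on any graph has $k=2$. Multicommodity flow with congestion costs has $k=3$, for any number of commodities, once the total flow on each edge is made a variable.

Two variables are adjacent if they appear in a common constraint, and $d$ denotes the resulting distance. Every admissible perturbation of $b$ has the form $Ah$. We regard it as located on the support of $h$, and we write
$$
\Delta(h):=x^\star(b+Ah)-x^\star(b).
$$

### 2.1 Correlation in terms of weighted projections

For $w\in(0,\infty)^{\mathcal V}$ and $W:=\operatorname{diag}(w)$, let
$$
P(w):=W^{1/2}A^T(AWA^T)^+AW^{1/2}
$$
be the orthogonal projection onto $\operatorname{Im}(W^{1/2}A^T)$.

Suppose that each $f_j$ is twice continuously differentiable on an open interval, with $f_j''>0$, and that $x^\star(b)$ exists. Put $\sigma_j:=1/f_j''(x^\star(b)_j)$. The sensitivity formula of Rebeschini and Tatikonda (2016), which locally follows from the implicit function theorem, reads
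$$
\frac{\partial\Delta_j}{\partial h_i}(0)=\sqrt{\frac{\sigma_j}{\sigma_i}}\;P(\sigma)_{ji}.
$$
Thus $P(\sigma)$ is their correlation, with each variable measured in the unit given by its own curvature.

### 2.2 Decay of correlation

**Theorem 3 (Universal decay of correlation).** *For every $k$-sparse $A$, every $\sigma\in(0,\infty)^{\mathcal V}$ and every $r\ge2$,*
$$
\frac1n\sum_{i}\ \sum_{j:\,d(i,j)>r}P(\sigma)_{ij}^2\le780\,\frac{\log k}{\log r}.
$$

We prove the stronger fact that the correlations can be computed locally.

**Definition 4 (Local projection).** Fix $\sigma$ and an integer $\ell\ge1$. Let $\Lambda:=k^\ell$, and let $A'$ consist of the rows of $A$ with $\ell_1$-norm at most $\Lambda$. For each $i$, define
$$
W_i:=\operatorname{diag}\big(\min\{\Lambda\sigma_j/\sigma_i,\Lambda^2\}\big)_{j\in\mathcal V},\qquad
M_i:=I+W_i^{1/2}A'^TA'W_i^{1/2},
$$
$$
\widehat M_i:=\frac1{2\Lambda^4}\sum_{t=0}^{\Lambda^5}\Big(I-\frac{M_i}{2\Lambda^4}\Big)^t.
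$$
The $i$-th column of $\widehat P_\ell$ is obtained from $(I-\widehat M_i)e_i$ by setting to zero the entries $j$ with $\sigma_j>\Lambda\sigma_i$.

Each column solves a penalized problem at its own scale. Let $B_\ell(i)$ be the ball of radius $k^{5\ell}$ around $i$ for the adjacency defined by $A'$, and let $N_\ell:=2^{k^{7\ell}}$.

**Lemma 5 (Local computation of correlations).** *For every $k$-sparse $A$ and every $\sigma$,*
$$
\frac1n\|P(\sigma)-\widehat P_\ell\|_F^2\le\frac{78}{\ell}.
$$
*The column $\widehat P_\ell e_i$ is supported on $B_\ell(i)$, where $|B_\ell(i)|\le N_\ell$, and is computable in time polynomial in $N_\ell$. All columns of $\widehat P_\ell$ and of $I-\widehat P_\ell$ have norm at most $1$.*

The lemma is proved in Appendix A.

**Proof of Theorem 3.** The left side is at most $1$, so we may assume $r\ge k^5$. Let $\ell:=\lfloor\log r/(5\log k)\rfloor$, so that $\ell\ge\log r/(10\log k)$. The entries of $\widehat P_\ell$ vanish when $d(i,j)>r$, and Lemma 5 gives the bound. ∎

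**Remark 6 (Limits of the statement).** Averaging is necessary. Take $\sigma=\mathbb 1$, with constraints $x_j=2x_{j+1}$ for $0\le j<m$ and $x_{j+1}=2x_j$ for $m\le j<2m$. The kernel is spanned by $(2^{-\min\{j,2m-j\}})_j$, so $|P_{0,2m}|\ge3/8$ for every $m$.

The constraints $x_j=x_{j+1}$ on $4r$ variables show that the averaged rate cannot be better than order $1/r$. We do not determine the exact rate in Theorem 3, nor whether integrality can be dropped.

## 3. Scale-free algorithms for finite perturbations

We now assume that $x^\star(b)$ is known and we want to compute $\Delta(h)$, where $h\neq0$ has support $Z$. Let the costs be twice continuously differentiable on $\mathbb R$, with
$$
\alpha_j\le f_j''\le Q\alpha_j. \tag{1}
$$
The scales $\alpha_j>0$ are arbitrary. The usual class of strongly convex and smooth costs is the case of equal scales.

### 3.1 Localized accelerated gradient descent

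Let $P$ and $\widehat P_\ell$ be defined by the weights $\sigma_j:=1/\alpha_j$. Write $x^\star:=x^\star(b)$, $\bar h_j:=\sqrt{\alpha_j}\,h_j$, and $g(z):=\sum_jg_j(z_j)$, where
$$
g_j(z):=f_j\big(x^\star_j+z/\sqrt{\alpha_j}\big)-f_j(x_j^\star)-f_j'(x_j^\star)\,z/\sqrt{\alpha_j}.
$$
Then $g_j(0)=g_j'(0)=0$ and $1\le g_j''\le Q$. Since $\nabla f(x^\star)\in\operatorname{Im}(A^T)$, the linear term we subtracted is constant on the feasible set. Therefore
$$
\Delta(h)_j=\frac{\bar h_j+\xi_j^\star}{\sqrt{\alpha_j}},\qquad
\xi^\star:=\arg\min\{g(\bar h+\xi):P\xi=0\}. \tag{2}
$$
Given $0<\varepsilon\le1/2$, set
$$
T:=\big\lceil\sqrt Q\log(8Q^2/\varepsilon)\big\rceil,\qquad
D:=\big\lceil3900\,Q^2\,9^T\,T/\varepsilon\big\rceil,\qquad
\beta:=\frac{\sqrt Q-1}{\sqrt Q+1}.
$$
Define $s_0:=1$, $\ell_t:=Ds_t$ and $s_{t+1}:=s_tN_{\ell_t}$.

**Definition 7 (Localized accelerated gradient descent).** Let $\Gamma(y):=y-\nabla g(\bar h+y)/Q$, and let $\pi$ be the projection onto the centered Euclidean ball of radius $10Q\|\bar h\|$. Start from $\hat\xi_{-1}=\hat\xi_0=0$, and for $0\le t<T$ compute
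$$
\hat v_t:=\pi\Big(\Gamma\big((1+\beta)\hat\xi_t-\beta\hat\xi_{t-1}\big)\Big),\qquad
\hat\xi_{t+1}:=(I-\widehat P_{\ell_t})\hat v_t.
$$
The output is $\widehat\Delta(h)_j:=(\bar h+\hat\xi_T)_j/\sqrt{\alpha_j}$.

The accuracy of the projection must grow with $t$. After $t$ steps, a nonlinear iteration may have concentrated its mass on any of the $s_t$ variables it has reached, including the worst one.

### 3.2 Error analysis and dimension-free complexity

As in Rebeschini and Tatikonda (2016), the error splits into a bias due to localization and a term due to stopping after $T$ steps. The parameters above balance the two.

**Theorem 8 (Scale-free optimization).** *Let $A$ be $k$-sparse. There are numbers $\eta_i\ge0$, depending only on $A$, $\alpha$, $k$, $Q$ and $\varepsilon$, such that $\frac1n\sum_i\eta_i\le\varepsilon$ and the following holds. For all costs satisfying (1), all $b\in\operatorname{Im}(A)$ and all $h$ with support $Z$,*
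$$
\|\widehat\Delta(h)-\Delta(h)\|_\alpha^2\le\|h\|_\alpha^2\sum_{i\in Z}\eta_i.
$$
*The algorithm is deterministic, runs in time $|Z|N$, and reads only data within distance $N$ of $Z$, where*
$$
N=\operatorname{tow}\big(O(\sqrt Q\log(Q/\varepsilon))+\log^*k\big).
$$

By Markov's inequality, at most $\sqrt\varepsilon\,n$ variables have $\eta_i>\sqrt\varepsilon$. At every other variable, a perturbation is resolved with squared relative error at most $\sqrt\varepsilon$. This holds even if an adversary chooses its magnitude, the vector $b$, and the costs subject to (1).

### 3.3 Self-concordant costs

The tower disappears when curvatures vary slowly. Call $f_j$ *self-concordant* if it is a closed convex $C^3$ function on an open interval with $f_j''>0$ and $|f_j'''|\le2(f_j'')^{3/2}$. This class contains the strictly convex quadratics, and linear costs with logarithmic barriers of weight at least one. After rescaling the objective, it covers every point on the central path of a linear program.

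**Theorem 9 (Self-concordant costs).** *Let $A$ be $k$-sparse, let the costs be self-concordant, and suppose that $x^\star(b)$ exists. Put $\alpha_j:=f_j''(x^\star(b)_j)$. There is a deterministic algorithm, with radius $k^{O(1/\varepsilon)}$ and running time $\exp(k^{O(1/\varepsilon)})$, whose output satisfies*
$$
\frac1n\sum_i\ \sup_{\substack{h\in\mathbb Re_i\\0<\|h\|_\alpha\le1/20}}
\frac{\|\widehat\Delta(h)-\Delta(h)\|_\alpha^2}{\|h\|_\alpha^2}\le\varepsilon.
$$

## 4. Optimal complexity: a tower of exponentials

For quadratic costs, Lemma 5 shows that radius $k^{O(1/\varepsilon)}$ suffices. The next result shows that a tower is needed as soon as $Q>1$. It bounds the size of the output, so it applies to every algorithm, including randomized ones with unlimited preprocessing.

**Theorem 10 (Lower bound).** *Let $Q>1$, and let $L\ge2$ be an integer. There is an instance with $b=0$ and the following properties. The matrix $A$ is integral, and its rows and columns have $\ell_1$-norm at most $4$. The costs are twice continuously differentiable, with $1\le f_j''\le Q$. For at least $n/8$ variables $i$,*
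$$
\|u-\Delta(-e_i)\|^2\ge\frac1{50Q^2}\exp\Big(-\frac{8L}{\sqrt{Q-1}}\Big)
$$
*for every vector $u$ that has at most $\operatorname{tow}(L)$ nonzero entries or is supported within distance $\operatorname{tow}(L)$ of $i$.*

The construction uses butterfly networks. A butterfly of depth $m$ maps $2^m-1$ inputs to distinct nonconstant Walsh functions. These are orthogonal, but they have the same absolute value, so an asymmetric cost sends all of them to a single output. This merges $2^m-1$ signals using about $m$ variables per signal. The merged signals are so few that the next stage can afford depth $2^m$, and so on. Along the way the response loses only a factor $e^{-O(1/\sqrt{Q-1})}$ per stage.

Let $N^\star(k,Q,\varepsilon)$ be the least worst-case running time of an algorithm that guarantees
$$
\frac1n\sum_i\|\widehat\Delta(te_i)-\Delta(te_i)\|^2\le\varepsilon t^2\qquad\text{for all }t\in\mathbb R
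$$
on all $k$-sparse instances with $1\le f_j''\le Q$.

**Corollary 11 (Accuracy versus complexity).** *Fix $k\ge4$. For $Q\ge2$ and $\varepsilon\le(20Q)^{-12}$,*
$$
\log^*N^\star(k,Q,\varepsilon)=\Theta\big(\sqrt Q\,\log(1/\varepsilon)\big).
$$
*The same holds for the least radius and for the least number of updated variables.*

**Proof.** The upper bound is Theorem 8. For the lower bound, take $L:=\lfloor\frac1{16}\sqrt{Q-1}\log(1/\varepsilon)\rfloor$, which is at least $2$. By Theorem 10, outputs of size or radius at most $\operatorname{tow}(L)$ have average squared error at least $\sqrt\varepsilon/(400Q^2)>\varepsilon$. ∎

**Remark 12 (Exact feasibility).** Our output is close to the optimum, but it need not satisfy the constraints exactly. This cannot be avoided, even for flows on expanders. Take costs $x_e^2/2$ on a non-bipartite $6$-regular Ramanujan graph of large girth (Lubotzky et al., 1988), and let $h=e_i$. A feasible update differs from $h$ by a circulation, so a feasible update of bounded support equals $h$. Its squared error is $1-P_{ii}$, whose average exceeds $2/3$ because $\operatorname{tr}P$ is less than the number of vertices.

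In particular, the bias bound for frozen boundary conditions in Rebeschini and Tatikonda (2016, Section 4) cannot hold as stated. Its interlacing step uses the minimum degree of the graph in place of that of the subgraph.

## Appendix A. Weighted projections and determinants

Let $A$ be any integer matrix, let $\rho$ be its rank, and put $H:=\sum_j\log(1+\|A_j\|^2)$. Along with $P(w)$ we consider its penalized version
$$
R(w):=W^{1/2}A^T(I+AWA^T)^{-1}AW^{1/2}=I-(I+W^{1/2}A^TAW^{1/2})^{-1}.
$$
The singular value decomposition gives $0\preceq R(w)\preceq P(w)\preceq I$.

**Lemma 13 (Penalization at each variable's own scale).** *Let $\sigma\in(0,\infty)^{\mathcal V}$ and $\Lambda>1$. Put $w^{(i)}_j:=\min\{\Lambda\sigma_j/\sigma_i,\Lambda^2\}$. Let $q_i$ be obtained from $R(w^{(i)})e_i$ by setting to zero the entries $j$ with $\sigma_j>\Lambda\sigma_i$. Then*
$$
\sum_i\|P(\sigma)e_i-q_i\|^2\le\frac{8H}{\log\Lambda}.
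$$

The weights may occupy $n$ different scales, so we cannot afford a separate estimate for each scale. Instead we move a threshold through all of them and bound the errors by derivatives of log-determinants, which telescope.

**Proof.** We may assume $\rho\ge1$. Let $\Phi(w)$ be the product of the nonzero eigenvalues of $AWA^T$. The Cauchy–Binet formula, and Jacobi's formula on $\operatorname{Im}(A)$, give
$$
\Phi(w)=\sum_{|F|=|J|=\rho}\det(A_{F,J})^2\prod_{j\in J}w_j,\qquad
\frac{\partial\log\Phi}{\partial\log w_j}=P(w)_{jj}.
$$
By integrality, for every column basis $J$,
$$
\Phi(w)\ge\prod_{j\in J}w_j. \tag{3}
$$
Together with Hadamard's inequality, this yields
$$
1\le\Phi(\mathbb 1)\le\det(I+A^TA)\le e^H. \tag{4}
$$

Write $P:=P(\sigma)$, $\theta_j:=\log\sigma_j$ and $K:=\log\Lambda$. For $u\ge u_0:=\min_j\theta_j$, define
$$
S_u:=\{j:\theta_j>u\},\qquad\sigma^u_j:=\min\{\sigma_j,e^u\},\qquad L_u:=A\operatorname{diag}(\sigma^u)A^T,
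$$
and let $P^u:=P(\sigma^u)$ and $R^u:=R(e^{2K-u}\sigma^u)$. For $i,j\notin S_u$,
$$
P^u_{ij}=\sqrt{\sigma_i\sigma_j}\,A_i^TL_u^+A_j,\qquad
R^u_{ii}=\sigma_iA_i^T(e^{u-2K}I+L_u)^{-1}A_i. \tag{5}
$$
The matrices $L_u$ increase to $A\operatorname{diag}(\sigma)A^T$, and they all have image $\operatorname{Im}(A)$. Hence $L_u^+$ decreases, and
$$
0\preceq(P^u-P)_{S_u^c,S_u^c}\preceq I. \tag{6}
$$
For $u\ge\theta_i$, define the nonnegative quantities
$$
a_i(u):=P^u_{ii}-P_{ii},\qquad c_i(u):=\sum_{j\in S_u}P_{ji}^2,\qquad\delta_i(u):=P^u_{ii}-R^u_{ii}.
$$
The functions $a_i(u)$, $c_i(u)$ and $R^u_{ii}$ are nonincreasing on $[\theta_i,\infty)$.

*Step 1: the error due to truncating the weights.* We claim that
$$
\sum_i\int_{\theta_i}^\infty\big(a_i(u)+c_i(u)\big)\,du\le H. \tag{7}
$$
Fix $u$, write $S:=S_u$, and let $m(u)$ be the rank of the columns of $A$ indexed by $S$. The matrix $P_{S,S}$ has at most $m(u)$ nonzero eigenvalues, all in $[0,1]$. Since $P^2=P$ and $\lambda-\lambda^2\le1-\lambda$,
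$$
\sum_{i\notin S}c_i(u)=\operatorname{tr}\big(P_{S,S}-(P_{S,S})^2\big)\le m(u)-\operatorname{tr}P_{S,S}.
$$
Since $\operatorname{tr}P^u=\operatorname{tr}P=\rho$, we also have $\sum_{i\notin S}a_i(u)=\operatorname{tr}P_{S,S}-\operatorname{tr}P^u_{S,S}$. Adding these, for almost every $u$,
$$
\sum_{i\notin S}\big(a_i(u)+c_i(u)\big)\le m(u)-\operatorname{tr}P^u_{S,S}=m(u)-\frac{d}{du}\log\Phi(\sigma^u).
$$
Let $J$ be the column basis selected greedily in decreasing order of $\theta_j$. Then $|J\cap S_u|=m(u)$ for all $u$, and (3) gives
$$
\int_{u_0}^\infty m(u)\,du=\sum_{j\in J}(\theta_j-u_0)\le\log\Phi(\sigma)-\rho u_0.
$$
On the other hand,
$$
\int_{u_0}^\infty\frac{d}{du}\log\Phi(\sigma^u)\,du=\log\Phi(\sigma)-\rho u_0-\log\Phi(\mathbb 1).
$$
The difference is at most $\log\Phi(\mathbb 1)\le H$, which proves (7).

*Step 2: the error due to penalization.* We claim that
$$
\sum_i\int_{\theta_i}^{\theta_i+2K}\delta_i(u)\,du\le2H. \tag{8}
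$$
As a function of $u$, the weight $e^{2K-u}\sigma^u_i$ is constant for $u<\theta_i$ and has logarithmic derivative $-1$ afterwards. Hence, almost everywhere,
$$
\frac{d}{du}\log\det(I+e^{2K-u}L_u)=-\sum_{i\notin S_u}R^u_{ii}.
$$
Integrating over $[u_0,\infty)$ and using (4),
$$
\sum_i\int_{\theta_i}^\infty R^u_{ii}\,du=\log\det(I+e^{2K}AA^T)\ge2K\rho.
$$
Since $L_u\succeq\sigma_iA_iA_i^T$ for $u\ge\theta_i$, equation (5) gives $R^u_{ii}\le s/(1+s)$ with $s:=e^{\theta_i+2K-u}\|A_i\|^2$. Therefore
$$
\int_{\theta_i+2K}^\infty R^u_{ii}\,du\le\log(1+\|A_i\|^2),
\qquad\text{so}\qquad
\sum_i\int_{\theta_i}^{\theta_i+2K}R^u_{ii}\,du\ge2K\rho-H.
$$
By (7) and $\operatorname{tr}P=\rho$, we have $\sum_i\int_{\theta_i}^{\theta_i+2K}P^u_{ii}\,du\le2K\rho+H$. Subtracting proves (8).

*Step 3: conclusion.* Let $u_i:=\theta_i+K$. Then $q_i$ is the restriction of $R^{u_i}e_i$ to $S_{u_i}^c$. Write
$$
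P-R^{u_i}=(P^{u_i}-R^{u_i})-(P^{u_i}-P).
$$
Restricted to $S_{u_i}^c$, both terms lie between $0$ and $I$, the second by (6). Any such matrix $X$ satisfies $\|Xe_i\|^2\le X_{ii}$. It follows that
$$
\|Pe_i-q_i\|^2\le c_i(u_i)+2a_i(u_i)+2\delta_i(u_i).
$$
For $u\ge u_i$ we have $P_{ii}\le P^u_{ii}$ and $R^{u_i}_{ii}\ge R^u_{ii}$, so $\delta_i(u_i)\le a_i(u_i)+\delta_i(u)$. Using the monotonicity of $a_i$ and $c_i$,
$$
\|Pe_i-q_i\|^2\le\frac4K\int_{\theta_i}^{u_i}(a_i+c_i)\,du+\frac2K\int_{u_i}^{u_i+K}\delta_i\,du.
$$
Sum over $i$ and apply (7) and (8). ∎

**Proof of Lemma 5.** We compare $P(\sigma)$ with $\widehat P_\ell$ in three steps.

First, let $P'$ be the projection defined by $A'$ and $\sigma$. At most $kn/\Lambda$ rows were removed, so $P(\sigma)-P'$ is an orthogonal projection of rank at most $kn/\Lambda\le n/\ell$. Its squared Frobenius norm equals its rank.

Second, apply Lemma 13 to $A'$, for which $H\le n\log(1+k^2)\le3n\log k$. This gives $\sum_i\|P'e_i-q_i\|^2\le24n/\ell$, where $q_i$ is the truncation of $(I-M_i^{-1})e_i$.

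Third, the Schur test gives $\|A'\|^2\le k\Lambda\le\Lambda^2$, so $I\preceq M_i\preceq2\Lambda^4I$. Summing the geometric series,
$$
0\preceq\widehat M_i\preceq M_i^{-1}\preceq I,\qquad\|M_i^{-1}-\widehat M_i\|\le e^{-\Lambda/2}. \tag{9}
$$
Hence $\|q_i-\widehat P_\ell e_i\|^2\le e^{-\Lambda}\le1/\ell$. The three estimates give $\|P(\sigma)-\widehat P_\ell\|_F^2\le3(1+24+1)n/\ell$.

The matrix $\widehat M_i$ is a polynomial of degree $\Lambda^5$ in $M_i$, so the column is supported on $B_\ell(i)$. Closed neighborhoods for $A'$ have size at most $k\Lambda$, so $|B_\ell(i)|\le\Lambda^{2\Lambda^5}\le N_\ell$. Membership of a row in $A'$ is decided by reading at most $\Lambda+1$ of its entries. The column is then obtained by exploring the ball and performing $\Lambda^5$ sparse multiplications. The bounds on the column norms follow from (9), since the truncation keeps the entry $i$. ∎

## Appendix B. Proofs of the results in Section 3

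### B.1 Proof of Theorem 8

**The exact iteration.** Let $\xi_{-1}=\xi_0=0$ and
$$
v_t:=\Gamma\big((1+\beta)\xi_t-\beta\xi_{t-1}\big),\qquad\xi_{t+1}:=(I-P)v_t.
$$
This is Nesterov's method for $G(\xi):=g(\bar h+\xi)$ on the Euclidean space $\operatorname{Ker}(P)$. For a $1$-strongly convex and $Q$-smooth function, it satisfies (Bubeck, 2015, Theorem 3.18)
$$
G(\xi_t)-G(\xi^\star)\le\frac{1+Q}2\,\|\xi_0-\xi^\star\|^2e^{-t/\sqrt Q}.
$$
Since $G\ge0$, strong convexity gives $\|\xi^\star\|^2\le2G(0)\le Q\|\bar h\|^2$. Therefore
$$
\|\xi_t-\xi^\star\|^2\le2Q^2e^{-t/\sqrt Q}\|\bar h\|^2. \tag{10}
$$
In particular, $\|\xi_t\|\le3Q\|\bar h\|$. The map $\Gamma$ is $1$-Lipschitz and $\|\Gamma(0)\|\le\|\bar h\|$. Thus $\|v_t\|\le10Q\|\bar h\|$, so $\pi(v_t)=v_t$.

**Supports.** Define $U_0(i):=\{i\}$ and $U_{t+1}(i):=\bigcup_{j\in U_t(i)}B_{\ell_t}(j)$. The relation $j\in B_\ell(i)$ is reflexive and symmetric. Hence the sets $U_t(i)$ increase with $t$, each has at most $s_t$ elements, and each $j$ belongs to $U_t(i)$ for at most $s_t$ indices $i$.

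The map $\Gamma$ acts coordinatewise, and $g_j'(0)=0$. By induction, $\hat\xi_t$ and $\hat v_t$ are supported on $\bigcup_{i\in Z}U_t(i)$.

**The bias.** Put
$$
\eta_{t,i}:=\sum_{j\in U_t(i)}\|(P-\widehat P_{\ell_t})e_j\|^2.
$$
By Lemma 5, $\frac1n\sum_i\eta_{t,i}\le78s_t/\ell_t=78/D$. By the Cauchy–Schwarz inequality,
$$
\zeta_t^2:=\|(P-\widehat P_{\ell_t})\hat v_t\|^2\le100Q^2\|\bar h\|^2\sum_{i\in Z}\eta_{t,i}.
$$
Let $E_t:=\max\{\|\hat\xi_t-\xi_t\|,\|\hat\xi_{t-1}-\xi_{t-1}\|\}$. The maps $\pi$ and $\Gamma$ are $1$-Lipschitz, and
$$
\hat\xi_{t+1}-\xi_{t+1}=(I-P)(\hat v_t-v_t)+(P-\widehat P_{\ell_t})\hat v_t.
$$
Hence $E_{t+1}\le3E_t+\zeta_t$. As $E_0=0$, this gives $E_T^2\le\frac{9^T}8\sum_{t<T}\zeta_t^2$.

**The total error.** By (2), (10) and the choice of $T$,
$$
\|\widehat\Delta(h)-\Delta(h)\|_\alpha^2=\|\hat\xi_T-\xi^\star\|^2\le2E_T^2+\frac\varepsilon2\|\bar h\|^2\le\|h\|_\alpha^2\sum_{i\in Z}\eta_i,
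$$
where
$$
\eta_i:=\frac\varepsilon2+25\,Q^2\,9^T\sum_{t<T}\eta_{t,i}.
$$
These numbers do not involve $b$ or $h$, and they involve the costs only through $\alpha$ and $Q$. Their average is at most $\varepsilon/2+1950\,Q^29^TT/D\le\varepsilon$.

**Complexity.** Step $t$ computes at most $|Z|s_t$ columns of $\widehat P_{\ell_t}$. The running time is therefore $|Z|\,T\,s_T^{O(1)}$, and the radius is at most $Ts_T$. Put $X_t:=kDs_t\ge6$. Then $N_{\ell_t}\le2^{2^{7X_t}}$, so
$$
X_{t+1}\le X_t\,2^{2^{7X_t}}\le2^{2^{2^{X_t}}}.
$$
It follows that $\log^*X_T\le3T+\log^*(kD)\le O(T)+\log^*k$. ∎

### B.2 Proof of Theorem 9

Define $g$, $P$ and $\widehat P_\ell$ as in Section 3.1, so that now $g_j''(0)=1$. Self-concordance means that $(g_j'')^{-1/2}$ is $1$-Lipschitz. Hence $g_j$ is defined on $(-1,1)$, where $(1+|z|)^{-2}\le g_j''(z)\le(1-|z|)^{-2}$. For $|z|,|z'|\le1/10$, the function $\psi_j(z):=z-g_j'(z)$ therefore satisfies $|\psi_j'(z)|\le3|z|$, and
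$$
\psi_j(0)=0,\qquad|\psi_j(z)-\psi_j(z')|\le\tfrac32(|z|+|z'|)\,|z-z'|. \tag{11}
$$

Let $\bar h=te_i$ with $0<|t|\le1/20$. The optimality conditions for $z=\bar h+\xi^\star$ are $Pz=tPe_i$ and $(I-P)\nabla g(z)=0$. Equivalently, $z$ is a fixed point of
$$
\Psi(z):=tPe_i+(I-P)\psi(z).
$$
Define $\widehat\Psi$ by replacing $P$ with $\widehat P_\ell$. By Lemma 5, $\|(I-\widehat P_\ell)v\|\le\|v\|_1$, and the same holds for $P$. By (11), both maps send the ball $\|z\|\le2|t|$ into itself and are $0.3$-Lipschitz there. The algorithm iterates $\widehat\Psi$ a total of $J$ times, starting from $0$.

Choose an arbitrary admissible $t_i$ for each $i$. Let $z^i$ and $\hat z^i$ be the corresponding fixed points of $\Psi$ and $\widehat\Psi$. Define matrices by $X_{ji}:=z^i_j/t_i$ and $Y_{ji}:=\psi_j(z_j^i)/t_i$. Then
$$
X=P+(I-P)Y,\qquad|Y_{ji}|\le X_{ji}^2/10.
$$
The columns of $X$ have norm at most $2$. Let $\mu$ be the largest norm of a row of $X$, and let $|Y|$ be the entrywise absolute value of $Y$. The Schur test gives $\||Y|\|\le\mu/5$. Thus $\mu\le\|X\|\le1+\mu/5$, so $\mu\le5/4$ and $\||Y|\|\le1/4$.

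With $\omega_j:=\|(P-\widehat P_\ell)e_j\|$, the contraction property yields
$$
0.7\,\|\hat z^i-z^i\|\le\|\widehat\Psi(z^i)-\Psi(z^i)\|\le|t_i|\Big(\omega_i+\sum_j|Y_{ji}|\,\omega_j\Big).
$$
Therefore $\sum_i\|\hat z^i-z^i\|^2/t_i^2\le4\|\omega\|^2\le312\,n/\ell$. After $J$ iterations, the average squared relative error is at most $624/\ell+8(0.09)^J$. Take $\ell=O(1/\varepsilon)$ and $J=O(\log(1/\varepsilon))$. The radius is $O(Jk^{5\ell})$ and the running time is $N_\ell^{O(J)}$. Since the $t_i$ were arbitrary, the bound holds with the supremum inside the average. ∎

## Appendix C. Proof of Theorem 10 in Section 4

### C.1 A tree of butterflies

For even $m\ge2$, a *butterfly of depth $m$* has variables $x^l_s$, with $0\le l\le m$ and $s\in\{0,1\}^m$. Its constraints are
$$
c_l\,x^l_s=x^{l-1}_{s[l\to0]}+(-1)^{s_l}\,x^{l-1}_{s[l\to1]}\qquad(1\le l\le m).
$$
Here $s[l\to a]$ is $s$ with its $l$-th bit set to $a$. We take $c_l:=2$ for $l\le m/2$ and $c_l:=1$ otherwise. The layer $x^0$ is free and determines the others, with
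$$
\|x^l\|^2=2^{-\min\{l,m-l\}}\|x^0\|^2,\qquad x^m=Ux^0,\qquad U_{sa}:=2^{-m/2}(-1)^{a\cdot s}. \tag{12}
$$
The matrix $U$ is orthogonal. We call the variables $x^0_a$ *ports*. The port $a=0$ is the *output*, and the other $2^m-1$ are the *inputs*.

Arrange butterflies in a tree with levels $1,\dots,L$, where level $t$ uses depth $m_t:=\operatorname{tow}(t)$. Level $L$ consists of a single butterfly, the root. For $t\ge2$, each input at level $t$ is identified with the output of its own butterfly at level $t-1$. The inputs at level $1$ are the *leaves*. All rows and columns of the resulting matrix $A$ have $\ell_1$-norm at most $4$.

Let $n_0$ be the number of leaves and $n_t$ the number of butterflies at level $t$. Then $n_{t-1}=(2^{m_t}-1)n_t$, so
$$
m_{t+1}n_t=2^{m_t}n_t\le\tfrac43n_{t-1},\qquad\sum_{t\ge0}n_t\le\tfrac32n_0.
$$
The leaves thus form a constant fraction of the variables:
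$$
n\le\sum_{t=1}^Ln_t2^{m_t}(m_t+1)\le2\sum_{t=1}^Lm_tn_{t-1}\le2\Big(2n_0+\frac43\sum_{t\ge0}n_t\Big)\le8n_0.
$$

Write $z_-:=\max\{-z,0\}$ and $q:=(Q-1)/2$. Give the variables in the last layer of each butterfly the cost $\phi(z):=\frac12z^2+q\,z_-^2$, and give all other variables the cost $\frac12z^2$. We smooth $\phi$ at the end. Clearly $x^\star(0)=0$.

### C.2 The response to a perturbation at a leaf

Fix a leaf $i$. Then $\Delta(-e_i)=\xi-e_i$, where $\xi$ minimizes $f(\xi)-\xi_i$ on $\operatorname{Ker}(A)$. This kernel is freely parametrized by the vector $y$ of port values. By (12), the objective becomes
$$
F(y)=\frac12\sum_j\lambda_jy_j^2+q\sum_{\mathcal B}\|(Uy_{\mathcal B})_-\|^2-y_i,
$$
where $y_{\mathcal B}$ lists the ports of the butterfly $\mathcal B$. We have $1\le\lambda_j\le7$, because each port lies in at most two butterflies and $\sum_{l=1}^m2^{-\min\{l,m-l\}}\le3$.

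Let $j_0:=i$, and let $j_t$ be the output of the level-$t$ butterfly that has $j_{t-1}$ as an input. We look for a minimizer supported on these ports, with values $v_0\ge v_1\ge\dots\ge v_L>0$.

Consider the level-$t$ butterfly $\mathcal B$ on this path, and let $a\ne0$ be the index of its input $j_{t-1}$. Then
$$
(Uy_{\mathcal B})_s=2^{-m_t/2}\big(v_t+(-1)^{a\cdot s}v_{t-1}\big),\qquad
(Uy_{\mathcal B})_-=\frac{v_{t-1}-v_t}2\,U(e_0-e_a). \tag{13}
$$
The gradient of its term in $F$ is therefore
$$
-2q\,U^T(Uy_{\mathcal B})_-=q\,(v_{t-1}-v_t)(e_a-e_0).
$$
Butterflies off the path contribute zero. Hence $\nabla F(y)$ vanishes at all ports off the path, and it vanishes on the path exactly when
$$
\lambda_{j_t}v_t+q(v_t-v_{t+1})\mathbf 1_{t<L}-q(v_{t-1}-v_t)\mathbf 1_{t>0}=\mathbf 1_{t=0}\qquad(0\le t\le L). \tag{14}
$$
To solve this system, set $\tau_{L+1}:=0$ and
$$
\tau_t:=\frac{\lambda_{j_t}}q+\frac{\tau_{t+1}}{1+\tau_{t+1}}\quad(0\le t\le L),\qquad
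v_0:=\frac1{q\tau_0},\qquad v_t:=\frac{v_{t-1}}{1+\tau_t}\quad(1\le t\le L).
$$
Substitution verifies (14), and the sequence $v_t$ is positive and decreasing. Since $F$ is strictly convex, we have found its minimizer.

Let $\gamma:=4/\sqrt{Q-1}$, so that $7/q\le\gamma^2\le e^\gamma+e^{-\gamma}-2$. If $1+\tau_{t+1}\le e^\gamma$, then
$$
1+\tau_t\le2+\gamma^2-e^{-\gamma}\le e^\gamma.
$$
By downward induction, $1+\tau_t\le e^\gamma$ for all $t$. Moreover, $q\tau_0\le7+q\le7Q$. Therefore
$$
v_L\ge\frac{e^{-\gamma L}}{7Q}.
$$

### C.3 Conclusion

By (13), the last layer of the root contains a set $Y$ of $2^{m_L-1}$ variables on which $\Delta(-e_i)$ is at least $2^{1-m_L/2}v_L$. A path from $i$ to $Y$ must first reach a port of the root and then cross all its layers. So $Y$ lies at distance more than $m_L=\operatorname{tow}(L)$ from $i$. Also $m_L\le|Y|/2$, since $m_L\ge4$.

Any vector $u$ as in the theorem therefore vanishes on at least half of $Y$, and
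$$
\|u-\Delta(-e_i)\|^2\ge2^{m_L-2}\cdot2^{2-m_L}v_L^2\ge\frac1{49Q^2}\exp\Big(-\frac{8L}{\sqrt{Q-1}}\Big).
$$

Finally, replace $\phi$ by a twice continuously differentiable function $\phi_\delta$ with $\phi_\delta'(0)=0$, $1\le\phi_\delta''\le Q$ and $\sup|\phi_\delta'-\phi'|\le\delta$. Such a function is obtained by interpolating the second derivative linearly on a short interval. We still have $x^\star(0)=0$. By strong convexity, each response $\Delta(-e_i)$ moves by at most $\delta\sqrt n$. For small enough $\delta$, the last bound holds with $50$ in place of $49$ for all the $n_0\ge n/8$ leaves. ∎
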